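# The Cost of Generating Informative Samples for Risk-Averse Least-Squares Training

Claude

*Autonomous unpublished manuscript*

**Abstract.** Loss-guided diffusion supplies the rare inputs that determine the Conditional Value-at-Risk (CVaR) at level $\beta=1-\delta$. We ask how many score evaluations this takes. We assume exact scores of an arbitrary distribution on the unit ball of $\mathbb R^d$, and a convex class of bounded squared losses whose residuals are affine in the data. For every $c\ge1$, we show that $\delta^{-1/c}\,\mathrm{poly}(d,1/\epsilon,\log(1/\delta))$ evaluations give a model whose expected CVaR is at most $c$ times the optimum plus $\epsilon$. Unguided training needs $\Omega(1/\delta)$ samples for any $c$. Conversely, for every fixed integer $k\ge2$, any constant factor below $k$, with a small constant $\epsilon$, requires $\delta^{-1/k}/\mathrm{polylog}(1/\delta)$ evaluations. This holds for all randomized adaptive algorithms, in dimension $O(\log(1/\delta))$. The two exponents meet as $c$ increases to any integer $k\ge2$. For other factors a gap remains.

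## 1 Introduction

A model trained for CVaR is judged on the worst $\delta$ fraction of its inputs, so most ordinary samples contribute nothing to its training. The RAMIS framework (Kim et al., 2025) responds by steering a score-based generative model toward inputs of high loss. In its Gaussian-mixture experiment, guidance makes sampling about 2.3 times slower, and at $\beta=0.99$ the method beats its baselines with one eighth of the samples.

The convergence theorem of RAMIS starts from i.i.d. draws of the guided distribution. It does not count the work needed to produce them, and rarity could simply reappear there. We therefore ask: *once generation is paid for, how much of the $1/\delta$ cost of risk aversion can a score-based model remove, whatever the data distribution?*

For least-squares losses, bounded data and exact scores, the answer depends on the approximation factor that we accept.

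- **Generation.** With $N^{1/c}$ score evaluations, up to polynomial overhead, we extract a subset of a slightly noised sample of expected size $N$ without generating the rest. Its largest losses match those of the full sample, rank by rank, within a factor $c$ (Theorem 1).
- **Training.** This gives a $c$-approximate CVaR minimizer at cost $\delta^{-1/c}$, again up to polynomial overhead and an additive error (Theorem 2). A factor of two takes the square root of the cost.
- **Optimality.** For every integer $k\ge2$, no algorithm improves on both the factor $k$ and the exponent $1/k$ (Theorem 3). The hard task is rank-one linear compression.
- **Scope.** If residuals may be quadratic in the data, every constant factor costs at least $\delta^{-1/2}$, up to logarithms (Theorem 4).

## 2 Related Work

**Risk-averse learning.** With ordinary samples, convex CVaR minimization has complexity of order $1/(\delta\epsilon^2)$, up to logarithms (Levy et al., 2020). Curi et al. (2020) and Carmon and Hausler (2022) use loss-dependent sampling on a stored dataset. Wang et al. (2026) and Subedi et al. (2026) steer generative models toward tails. For arbitrary distributions and squared losses of unrestricted rank, we know of no earlier constant-factor guarantee with an exponent of $1/\delta$ below one.

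**Complexity of guidance.** Moitra et al. (2026a,b) use the same exact-score, bounded-support model as we do. They sample exponential tilts by linear and low-rank convex rewards, at a cost exponential in the rank, and they prove computational hardness at high rank. Gupta et al. (2024) prove cryptographic hardness of posterior sampling. Xun and Price (2026) prove query lower bounds in terms of the dimension for inexact scores. Our upper bound allows any rank. Our lower bound is unconditional and holds for exact scores.

**Borrowed techniques.** Random projections with a common threshold, and the exponent they give, come from furthest-neighbor search in a stored point set (Indyk, 2003; Pagh et al., 2015). We run that search on a sample that is never generated, and remove overlaps as Karp and Luby (1983) do. Training combines online gradient descent (Zinkevich, 2003) with approximate best responses, in the spirit of Chen et al. (2017). The lower bound is inspired by the use of multiparty disjointness for frequency moments (Alon et al., 1999). Adding noise to turn real measurements into short messages is familiar from sparse recovery (Do Ba et al., 2010).

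## 3 Preliminaries and Problem Formulation

### 3.1 Score-based Generative Models as Oracles

Let $X\sim p$ with $\|X\|\le1$, and let $Z$ be an independent standard Gaussian vector. We write $\mathbb E_{v,\lambda}$ for expectation under
$$p_{v,\lambda}(dx)\propto e^{\langle v,x\rangle-\lambda\|x\|^2/2}\,p(dx).$$
This is the law of $X$ given $\sqrt{\bar\alpha}X+\sqrt{1-\bar\alpha}Z=y$, where $v=\sqrt{\bar\alpha}\,y/(1-\bar\alpha)$ and $\lambda=\bar\alpha/(1-\bar\alpha)$. By Tweedie's formula, one exact **score evaluation** is equivalent to one evaluation of
$$m(v,\lambda)=\mathbb E_{v,\lambda}[X],\qquad v\in\mathbb R^d,\ \lambda>0.$$
Algorithms access $p$ through these evaluations, and we count nothing else.

We write $p^\sigma$ for the law of $X+\sigma Z$ and $\bar\Phi$ for the standard normal tail. A *Poisson sample* of intensity $Np^\sigma$ consists of $\mathrm{Poisson}(N)$ independent draws from $p^\sigma$.

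### 3.2 Risk-Averse Least Squares

The model class $\Theta$ is a known nonempty closed convex set of pairs $\theta=(A,b)\in\mathbb R^{d\times d}\times\mathbb R^d$ with $\|A\|_{\rm op}\le1$ and $\|b\|\le1$. The loss is
$$\ell(\theta;x)=\|Ax-b\|^2 .$$
After rescaling, this covers multi-output linear regression and linear reconstruction. For $\delta=1-\beta\in(0,1)$, the CVaR is given by the formula of Rockafellar and Uryasev (2000) and its standard dual:
$$C(\theta)=\min_{\alpha\ge0}\Big\{\alpha+\frac1\delta\,\mathbb E(\ell(\theta;X)-\alpha)^+\Big\}=\max_{0\le w\le1/\delta,\ \mathbb Ew=1}\mathbb E[w(X)\ell(\theta;X)].\tag{1}$$
The function $C$ is convex. Let $\theta^*$ minimize it and put $\mathrm{OPT}=C(\theta^*)$. An algorithm is **$(c,\epsilon)$-accurate** if, for every $p$, its output $\hat\theta\in\Theta$ satisfies
$$\mathbb E\,C(\hat\theta)\le c\,\mathrm{OPT}+\epsilon .$$

With unguided samples, a larger $c$ does not help. Take the loss $\|(I-W)x\|^2$ with $W\succeq0$ and $\operatorname{tr}W\le1$. Put mass $\delta$ on a uniformly random unit vector in high dimension, and the rest on zero. Then $\mathrm{OPT}=0$, but $o(1/\delta)$ samples miss that vector with high probability, and the expected CVaR stays near one.

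## 4 Risk-Averse Model Training via Halfspace-Guided Samples

### 4.1 Algorithm

We guide by random projections of the residual. Each projection defines a halfspace, and Appendix B shows how to generate points in a halfspace from finite differences of the score.

**Algorithm 1 (generation).** The inputs are $\theta=(A,b)$ and $c,N,n,\sigma,\rho$. Set
$$\kappa=\sqrt{2\log N},\qquad J=\Big\lceil\frac{\log(8n/\rho)}{\bar\Phi(\kappa/\sqrt c)}\Big\rceil,\qquad B=2n+\frac{40}\rho .$$

1. Draw independent standard Gaussian vectors $g_1,\dots,g_J$, and define $H_j(\tau)=\{y:\langle g_j,Ay-b\rangle>\tau\}$.
2. Compute an estimate $\hat\Lambda$ of the function $\Lambda(\tau)=N\sum_jp^\sigma(H_j(\tau))$. Fix the least $\tau\ge0$ with $\hat\Lambda(\tau)\le BJ$.
3. For each $j$, generate a Poisson sample of intensity $Np^\sigma$ restricted to $H_j=H_j(\tau)$. Keep the points outside $H_1\cup\dots\cup H_{j-1}$.
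4. Return the set $\mathcal S$ of kept points. If step 3 calls for more than $8BJ/\rho$ points, abort and return $\emptyset$.

**Algorithm 2 (training).** Start at any $\theta_1\in\Theta$. For $t=1,\dots,T$:

1. Run Algorithm 1 at $\theta_t$ and discard the points of norm above 2.
2. Let $\mathcal B_t$ hold the $n$ remaining points of largest loss, or all of them if fewer remain.
3. Take a projected gradient step on $\hat C_t(\theta)=\frac1n\sum_{y\in\mathcal B_t}\ell(\theta;y)$.

Return $\hat\theta=\frac1T\sum_{t\le T}\theta_t$.

### 4.2 Theoretical Analysis

The assumptions of Section 3 apply throughout, except that Theorem 4 changes the loss. Let $\ell_{(i)}(\mathcal S)$ be the $i$-th largest value of $\ell(\theta;\cdot)$ on $\mathcal S$, or zero if $|\mathcal S|<i$.

**Theorem 1 (generation).** *Let $c\ge1$, $N\ge3$, $n\in\mathbb N$ and $\sigma,\rho\in(0,\frac12)$. Algorithm 1 uses at most $N^{1/c}\,\mathrm{poly}(d,n,1/\sigma,1/\rho,\log N)$ score evaluations. Its output can be coupled with a Poisson sample $\mathcal D$ of intensity $Np^\sigma$ so that, with probability at least $1-\rho$,*
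$$\mathcal S\subseteq\mathcal D\qquad\text{and}\qquad\ell_{(i)}(\mathcal S)\ge\ell_{(i)}(\mathcal D)/c\quad\text{for }i=1,\dots,n.$$

The inclusion $\mathcal S\subseteq\mathcal D$ matters for training. It prevents the generator from exaggerating inputs that are too rare to affect the CVaR.

**Theorem 2 (training).** *Let $c\ge1$ and $\epsilon\in(0,1)$. With the parameters of Appendix A.2, Algorithm 2 is $(c,\epsilon)$-accurate and uses at most*
$$\delta^{-1/c}\,\mathrm{poly}\big(d,1/\epsilon,\log(e/\delta)\big)$$
*score evaluations. The polynomial does not depend on $c$.*

**Remark 1 (extremiles).** A spectral risk whose non-decreasing spectrum is bounded by $1/\delta$ is a mixture $\int\mathrm{CVaR}_{1-u}\,\nu(du)$ with $\int u^{-1}\nu(du)\le1/\delta$. In each iteration, draw the tail level $u$ from $\nu$, and skip the iteration if $u<\rho\delta$. A skip has probability at most $\rho$, so the proof of Theorem 2 gives the same result for this risk. This covers the extremiles tested with RAMIS, whose spectrum is $rz^{r-1}$, with $\delta=1/r$.

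**Theorem 3 (lower bound).** *Let $k\ge2$ be an integer, $\gamma\in(0,1)$ and $\delta<\frac12$. There is a class $\Theta$ in dimension $d=O(k^2\gamma^{-2}\log(1/\delta))$ with the following property. If a randomized adaptive algorithm is $((1-\gamma)k,\gamma/4)$-accurate and makes at most $Q\ge1$ exact score evaluations, then*
$$Q\ \ge\ \frac{c_0\,\gamma^3}{k^4\log^2(k/(\gamma\delta))}\ \delta^{-1/k},$$
*where $c_0>0$ is an absolute constant.*

**Remark 2 (where the bounds meet).** Put $L=\log(1/\delta)\ge2$. For fixed $k$, take $\gamma=1/L$, $c=(1-\gamma)k$ and $\epsilon=\gamma/4$. Then $\delta^{-1/c}\le e\,\delta^{-1/k}$, so on this class Theorems 2 and 3 agree up to powers of $L$.

The theorems also determine what inexpensive guidance can achieve. In polylogarithmic dimension with $\epsilon=1/8$, the factor $L/\log L$ is attainable with $L^{O(1)}$ evaluations. Conversely, $L^a$ evaluations force a factor $\Omega_a(L/\log L)$. To see this, take $\gamma=\frac12$ and $k=\lfloor L/((a+7)\log L)\rfloor$ in Theorem 3.

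**Theorem 4 (quadratic features).** *For every $c\ge1$ and $\delta<\frac12$ there is a convex parameter set and a loss $r(W;x)^2$, with $r$ affine in $W$, quadratic in $x$ and bounded by one on the unit ball, such that every $(c,\frac14)$-accurate algorithm making at most $Q\ge1$ evaluations has $Q\ge\delta^{-1/2}/\mathrm{poly}(c,\log(e/\delta))$. The dimension is $O(c^2\log(1/\delta))$.*

## 5 Discussion, Limitations, and Future Directions

For least squares, exact scores reduce the cost of rarity polynomially on every bounded distribution, once a constant factor is allowed. They cannot remove that cost. By Theorem 3 with $k=2$, a small constant excess CVaR already requires about $\delta^{-1/2}$ evaluations in the worst case, for every weighting function and guidance rule.

The results have three limitations.

- For a general constant $c$, we only locate the optimal exponent between $1/(\lfloor c\rfloor+1)$ and $1/c$.
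- Our sampler uses high-order finite differences, which strongly amplify score errors. We give no guarantee for learned scores and report no experiments.
- The upper bound does not cover neural task models, and Theorem 4 shows that it cannot extend to them unchanged.

The main open question is the case $c=1$, where the exponent lies between $\frac12$ and $1$.

## A Technical Results

### A.1 Proof of Theorem 1

If $A=0$, the loss is constant and only the number of returned points matters, so we run the algorithm with $A=I$ instead. Hence assume $A\ne0$ and put $r(y)=Ay-b$. Then $r(y)\neq0$ for $p^\sigma$-almost every $y$. Almost surely, each $H_j$ is a halfspace $\{\langle a_j,y\rangle>s_j\}$ with $a_j=A^\top g_j/\|A^\top g_j\|$.

**Implementation and cost.** Apply Lemma 2 of Appendix B with $\zeta=\rho/(8(N+B)J)$. Part (a) gives approximate densities $\hat f_j$ of the projections on $a_j$. They define a continuous function $\hat\Lambda$ that vanishes for large $\tau$ and satisfies $|\hat\Lambda-\Lambda|\le1$. The chosen $\tau$ is a function of $g=(g_j)_j$, and
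$$\tau>0\ \Longrightarrow\ \Lambda(\tau)\ge BJ-1.\tag{2}$$

In step 3, draw a Poisson process of intensity $N\hat f_j$ on $(s_j,\infty)$ and complete each value to a vector by Lemma 2(b). The expected total number of points is at most $BJ$. The total variation error is therefore at most $(N+B)J\zeta=\rho/8$, and the abort probability is at most $\rho/8$.

The bound $\bar\Phi(x)\ge e^{-x^2/2}/(\sqrt{2\pi}(1+x))$ gives $J=O(N^{1/c}\sqrt{\log N}\log(8n/\rho))$. This proves the stated cost.

In an error-free run, the kept points form a Poisson sample of intensity $Np^\sigma$ restricted to $U=\bigcup_jH_j$. Thus, outside an event of probability $\rho/4$, we may take $\mathcal S=\mathcal D\cap U$, with $\mathcal D$ independent of $g$. Put $\ell_0=\tau^2/\kappa^2$.

**Large losses are captured.** By independence, each of the $n$ highest-loss points $y\in\mathcal D$ has an index $j$ with
$$\langle g_j,r(y)\rangle>\kappa\|r(y)\|/\sqrt c,$$
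except with probability $n(1-\bar\Phi(\kappa/\sqrt c))^J\le\rho/8$. If the loss of $y$ is at least $c\ell_0$, the right side is at least $\tau$, so $y\in\mathcal S$. This finishes the proof when $\tau=0$.

**Enough captured points exceed $\ell_0$.** Suppose $\tau>0$. A point of $H_j$ with loss at most $\ell_0$ satisfies $\langle g_j,r(y)\rangle>\kappa\|r(y)\|$. Moreover,
$$\mathbb E_g\Big[N\sum_jp^\sigma\{y:\langle g_j,r(y)\rangle>\kappa\|r(y)\|\}\Big]=NJ\bar\Phi(\kappa)\le J .$$
The bracketed quantity is thus at most $8J/\rho$, except with probability $\rho/8$. Each point lies in at most $J$ halfspaces, so (2) gives
$$\mu:=Np^\sigma(U\cap\{\ell>\ell_0\})\ge\frac{BJ-1-8J/\rho}{J}\ge\max\{2n,32/\rho\}.$$
By Chebyshev's inequality, $\mathcal D\cap U$ contains $n$ points of loss above $\ell_0$, except with probability $4/\mu\le\rho/8$.

Now fix $i\le n$. If $\ell_{(i)}(\mathcal D)\ge c\ell_0$, the top $i$ points of $\mathcal D$ all lie in $\mathcal S$. Otherwise $\ell_{(i)}(\mathcal S)>\ell_0>\ell_{(i)}(\mathcal D)/c$. The failure probabilities sum to less than $\rho$. ∎

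### A.2 Proof of Theorem 2

Replace $c$ by $\min\{c,\log(e/\delta)\}$, which increases $\delta^{-1/c}$ by at most a factor $e$. Set
$$\rho=\frac{\epsilon}{68c},\quad n=\lceil\rho^{-2}\rceil,\quad N=\frac n\delta,\quad\sigma=\frac{\rho}{\sqrt d+\sqrt{2\log(N/\rho)}},\quad T=\Big\lceil\frac{d+1}{\rho^2}\Big\rceil .$$
The cost follows from Theorem 1.

**The full sample.** Let $\{X_i\}$ be a Poisson sample of intensity $Np$. Let $R(\theta)\in[0,4]$ be the sum of its $n$ largest losses, divided by $n$. We claim that
$$(1-\rho)C(\theta)\le\mathbb ER(\theta)\le C(\theta).\tag{3}$$
For the upper bound, take expectations in $R(\theta)\le\alpha+\frac1n\sum_i(\ell(\theta;X_i)-\alpha)^+$ and minimize over $\alpha\ge0$.

For the lower bound, let $w$ attain the maximum in (1), and retain each $X_i$ with probability $\delta w(X_i)$. This leaves $P\sim\mathrm{Poisson}(n)$ independent points, each of mean loss $C(\theta)$. Hence $n\,\mathbb ER(\theta)\ge C(\theta)\,\mathbb E\min\{n,P\}\ge C(\theta)(n-\sqrt n)$, which proves (3).

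**One iteration.** Condition on the past, and write the sample of Theorem 1 as $\mathcal D=\{X_i+\sigma Z_i\}$. By Gaussian concentration, $\sigma\|Z_i\|\le\rho$ for all $i$, except with probability $\rho$. In that case no point of $\mathcal D$ has norm above 2, and the noise changes each loss by at most $5\rho$, uniformly in $\theta$. So with probability at least $1-2\rho$,
$$c\,\hat C_t(\theta_t)\ge R(\theta_t)-5\rho,\qquad\hat C_t(\theta^*)\le R(\theta^*)+5\rho .$$
The first inequality uses the rank comparison, and the second uses $\mathcal S\subseteq\mathcal D$. Since $0\le\hat C_t\le9$ always, (3) yields
$$c\,\mathbb E\hat C_t(\theta_t)\ge\mathbb EC(\theta_t)-17\rho,\qquad\mathbb E\hat C_t(\theta^*)\le\mathrm{OPT}+23\rho.\tag{4}$$

**Summation.** Each $\hat C_t$ is convex with gradient norm at most 14, and $\Theta$ has Frobenius diameter at most $2\sqrt{d+1}$. With step size $\sqrt{d+1}/(7\sqrt T)$, the regret bound of projected online gradient descent gives, on every run,
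$$\frac1T\sum_t\big(\hat C_t(\theta_t)-\hat C_t(\theta^*)\big)\le28\sqrt{(d+1)/T}\le28\rho .$$
By (4) and convexity, $\mathbb EC(\hat\theta)\le c(\mathrm{OPT}+51\rho)+17\rho\le c\,\mathrm{OPT}+\epsilon$. ∎

### A.3 Proof of Theorem 3

We use the following result of Bar-Yossef et al. (2004).

> *Suppose that $k$ players hold sets $S_1,\dots,S_k\subseteq[M]$. Either the sets are pairwise disjoint, or they share one element $j^*$ and are otherwise pairwise disjoint. A randomized protocol that decides which case holds, with error at most $1/10$, must write $\Omega(M/k^2)$ bits on a shared blackboard.*

Public randomness may be allowed at an extra cost of $O(\log(kM))$ bits (Newman, 1991).

**The task.** Let $M=\lfloor\delta^{-1/k}/2\rfloor$ and $\eta=\gamma/(8k)$. We may assume $M\ge2$ and $Q\le M$, since otherwise the claim is immediate for small $c_0$. Normalized random sign vectors provide unit vectors $u_1,\dots,u_M\in\mathbb R^{d_0}$ with $|\langle u_j,u_{j'}\rangle|\le\eta$ for $j\ne j'$, where $d_0=\Theta(\eta^{-2}\log M)$.

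Let $d=kd_0$. Write a data point as $X=(X_1,\dots,X_k)/\sqrt k$, and put $\bar X=\frac1k\sum_iX_i$. The loss is
$$\ell(W;X)=\|(I-W)\bar X\|^2,\qquad W\succeq0,\quad\operatorname{tr}W\le1 .$$
This has the form of Section 3.2, with $b=0$ and $A=k^{-1/2}[I-W,\dots,I-W]$ padded by zero rows.

**The distribution.** Let $\omega=\eta\delta/k$ and $\omega_1=\omega/\sqrt{2\log(32kM/\gamma)}$. With independent standard Gaussians $\xi_{ij}$, set
$$w_{ij}=\mathbf 1\{j\in S_i\}+\omega+\omega_1\xi_{ij}.$$
Call $w$ *valid* if $|\omega_1\xi_{ij}|\le\omega$ for all $i,j$. This has probability at least $1-\gamma/16$. For valid $w$, let the blocks $X_i$ be independent, with $\Pr(X_i=u_j)=w_{ij}/(2M)$ and the remaining mass at zero.

**An accurate model identifies the common element.** Suppose that the sets share $j^*$ and that $w$ is valid. Write $u=u_{j^*}$ and consider $W=uu^\top$.

The probability that some block $X_i$ equals a $u_j$ with $j\notin S_i$ is at most $k\omega=\eta\delta$. Outside this event, the blocks not in $\{0,u\}$ are distinct code vectors, so the loss is at most $1/k+\eta$. The loss never exceeds one. Taking $\alpha=1/k+\eta$ in (1) gives $\mathrm{OPT}\le1/k+2\eta$. The output $\hat W$ therefore satisfies
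$$\mathbb EC(\hat W)\le(1-\gamma)(1+\gamma/4)+\gamma/4\le1-\gamma/2.\tag{5}$$

On the other hand, all blocks equal $u$ with probability at least $(2M)^{-k}\ge\delta$. Hence every $W$ satisfies
$$C(W)\ge\|(I-W)u\|^2\ge1-2u^\top Wu.\tag{6}$$
By (5) and Markov's inequality, $C(\hat W)\le1-\gamma/4$ with probability at least $\gamma/4$. On that event, (6) places $j^*$ in the list
$$\mathcal L=\{j:u_j^\top\hat Wu_j\ge\gamma/8\}.$$
This list is always short. Gershgorin's theorem, applied to the Gram matrix, gives
$$\frac\gamma8|\mathcal L|\le\Big\|\sum_{j\in\mathcal L}u_ju_j^\top\Big\|_{\rm op}\le1+\eta|\mathcal L| .$$
Since $\eta\le\gamma/16$, we get $|\mathcal L|\le16/\gamma$.

**Exact scores need little communication.** At a query $(v,\lambda)$ with $v=(v_1,\dots,v_k)$, the tilted distribution is again a product over blocks. Block $i$ of the answer is
$$\frac1{\sqrt k}\cdot\frac{\sum_jw_{ij}e_{ij}u_j}{2M+\sum_jw_{ij}(e_{ij}-1)},\qquad e_{ij}=\exp\Big(\frac{\langle v_i,u_j\rangle}{\sqrt k}-\frac\lambda{2k}\Big).$$
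It is determined by $d_0+1$ known linear forms in $w_i=(w_{ij})_j$. The algorithm can thus be run from at most $q=Qk(d_0+1)$ adaptive linear measurements, each involving a single $w_i$. On answers that no valid $w$ could produce, extend it arbitrarily, keeping its query budget and a feasible output.

By Gram–Schmidt, we may assume that the measurement vectors applied to each $w_i$ are orthonormal. The answer to the next vector $a$ is then
$$\langle a,\mathbf 1_{S_i}\rangle+\omega\langle a,\mathbf 1\rangle+\omega_1z,$$
where $z=\langle a,\xi_i\rangle$ is standard Gaussian conditionally on the past.

The players simulate this process without ever drawing $w$. Player $i$ writes $\langle a,\mathbf 1_{S_i}\rangle\in[-\sqrt M,\sqrt M]$, rounded to within $\omega_1\gamma/(16q)$. The variable $z$ and the algorithm's coins come from public randomness. Each message has $O(\log(k/(\gamma\delta)))$ bits. Rounding changes the conditional law of one answer by at most $\gamma/(16q)$ in total variation, and so changes the law of the whole run by at most $\gamma/16$.

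**The protocol.** After a simulated run, each player announces which elements of $\mathcal L$ belong to their set. If $j^*$ exists, they find it with probability at least
$$(1-\gamma/16)\gamma/4-\gamma/16\ge\gamma/8 .$$
They repeat this $\lceil24/\gamma\rceil$ times, and answer "disjoint" if they find no common element. The error is at most $e^{-3}<1/10$.

The total communication is $O(\gamma^{-1}Qd\log(k/(\gamma\delta)))$, and it must be $\Omega(M/k^2)$. Substituting $M\ge\delta^{-1/k}/4$ and $d=O(k^2\gamma^{-2}\log(1/\delta))$ proves the theorem. ∎

**Remark 3 (pretraining).** The means and second moments of the blocks are $k(d_0+d_0^2)$ further linear measurements, and they determine the expected loss of every $W$. So the bound holds with $Q+d$ in place of $Q$ even if the algorithm is given, as a pretrained model, the minimum-norm minimizer of the expected loss.

### A.4 Proof of Theorem 4

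Repeat Appendix A.3 with $k=2$, $\gamma=\frac12$, $\eta=1/(32c)$ and the residual $r(W;X)=X_1^\top(I-W)X_2$.

For $W=uu^\top$, the residual vanishes if either block lies in $\{0,u\}$. On two distinct code vectors other than $u$, it is at most $2\eta$ in absolute value. Hence $\mathrm{OPT}\le4\eta^2+\eta\le2\eta$, and a $(c,\frac14)$-accurate output satisfies $\mathbb EC(\hat W)\le1-\gamma/2$, as in (5).

When both blocks equal $u$, the loss is $(1-u^\top Wu)^2\ge1-2u^\top Wu$, as in (6). The rest of the proof is unchanged. ∎

## B Implementation of Halfspace-Guided Sampling

### B.1 Finite Differences of the Score

RAMIS approximates its guidance term with a first-order difference of the score. We use differences of higher order.

**Lemma 1.** *Let $v\in\mathbb R^d$, $\lambda\ge0$, $\|a\|\le1$, $\Gamma\ge1$ and $\zeta\in(0,\frac12)$. A single set of $O(\Gamma+\log(1/\zeta))$ score evaluations determines $\mathbb E_{v,\lambda}\,e^{\pi(\langle a,X\rangle)}$ within a factor $1\pm\zeta$, for every polynomial $\pi$ of degree at most two with $|\pi|\le\Gamma$ on $[-1,1]$.*

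*Proof.* If $\lambda=0$, replace it by $\zeta/4$. This changes the expectation by a factor within $e^{\pm\zeta/8}$. Truncating the exponential series gives a polynomial of degree $K=O(\Gamma+\log(1/\zeta))$ within $\zeta e^{-\Gamma}/4$ of $e^\pi$ on $[-1,1]$. Its coefficients are bounded in terms of $\Gamma$ and $K$. It thus suffices to compute the first $K$ moments of $\langle a,X\rangle$ to any prescribed accuracy.

Put $\psi(s)=\langle a,m(v+sa,\lambda)\rangle$. Then $\psi^{(j)}(s)$ is the $(j+1)$-th cumulant of $\langle a,X\rangle\in[-1,1]$ under $p_{v+sa,\lambda}$. The moment–cumulant formula gives $|\psi^{(j)}|\le(j+1)^{j+1}$.

Evaluate $\psi$ at $0,h,\dots,(K-1)h$. For $j<K$, the $j$-th forward difference quotient equals $\psi^{(j)}(s)$ for some $s\in[0,jh]$. It is therefore within $jh(j+2)^{j+2}$ of $\psi^{(j)}(0)$. Moments are fixed polynomials in cumulants, so a small enough $h$, chosen independently of $p$, gives the required accuracy. ∎

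### B.2 Sampling Given One Projection

We use stochastic localization (Eldan, 2013) with a rejection step. See Chen et al. (2026) for a general high-accuracy diffusion sampler based on rejection.

**Lemma 2.** *Let $Y\sim p^\sigma$ with $\sigma\le1$, let $a$ be a unit vector, and let $\zeta\in(0,\frac12)$. Put $s_0=1+\sqrt{2\log(8/\zeta)}$. Each of the following takes $\mathrm{poly}(d,1/\sigma,\log(1/\zeta))$ score evaluations.*

*(a) Computing a function $\hat f\ge0$, supported on $[-s_0,s_0]$, within $\zeta$ in $L^1$ of the density of $\langle a,Y\rangle$.*

*(b) For any $|s|\le s_0$, sampling within total variation $\zeta$ of the law of $Y$ given $\langle a,Y\rangle=s$.*

*Proof.* Let $\chi_s(x)=\exp(-(s-\langle a,x\rangle)^2/(2\sigma^2))$.

(a) The density at $s$ is $\mathbb E\chi_s(X)/(\sqrt{2\pi}\sigma)$. Lemma 1, with $\Gamma=(s_0+1)^2/(2\sigma^2)$, computes it on all of $[-s_0,s_0]$ within a factor $1\pm\zeta/2$. The mass outside this interval is at most $\zeta/4$.

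(b) Given $\langle a,Y\rangle=s$, the point $X$ has law $\tilde p\propto\chi_sp$, and the part of $Z$ orthogonal to $a$ remains an independent standard Gaussian. It suffices to sample $X+\sigma Z$ with $X\sim\tilde p$, and then reset the $a$-coordinate to $s$.

Let $V_\lambda=\lambda X+Z_\lambda$, where $X\sim\tilde p$ and $(Z_\lambda)$ is an independent Brownian motion. Then $\sigma^2V_{1/\sigma^2}$ has the required law. We simulate $V$ in $n_0$ steps of length $\Delta=1/(\sigma^2n_0)$. Take $n_0$ polynomially large, so that $\Delta\le\frac12$ and $\Pr(\sqrt\Delta\|Z\|>\frac12)\le\zeta/(3n_0)$. Given the past, an increment leaves the unit ball with at most this probability.

Given the path up to $V_\lambda=v$, the point $X$ has law $\tilde p_{v,\lambda}$. Put $\lambda'=\lambda+\Delta$. The density of the next increment $u$ is proportional to the $\mathcal N(0,\Delta I)$ density times
$$G(u)=\int e^{\langle u,x\rangle}\,\tilde p_{v,\lambda'}(dx)=\mathbb E_{v,\lambda'}\big[e^{\langle u,X\rangle}\big]\cdot\frac{\mathbb E_{v+u,\lambda'}[\chi_s(X)]}{\mathbb E_{v,\lambda'}[\chi_s(X)]}.$$
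For $\|u\|\le1$ we have $G(u)\in[1/e,e]$, and Lemma 1 computes all three expectations.

Propose $u\sim\mathcal N(0,\Delta I)$ and accept it with probability $\mathbf 1\{\|u\|\le1\}G(u)/3$. The acceptance rate is at least an absolute constant. Allow $O(\log(n_0/\zeta))$ trials, and compute $G$ to a relative accuracy that is a small multiple of $\zeta/n_0$. Each step then has total variation error at most $\zeta/n_0$, and summing over the steps proves (b). ∎
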